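\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,lettrine,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Cc}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{\LARGE\bf Worst-Case Settling Time of Robust Steady-State-Aware Model Predictive Control with Small Steady-State Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steady-state-aware Model Predictive Control (MPC) tracks an output reference and uses a secondary cost to choose among the steady states that produce it. Multiplying this cost by a small factor $\delta$ reduces the output bias to $O(\delta)$; however, the disturbance-free scheme then needs of order $1/\delta$ steps to settle. This paper asks what becomes of this trade-off in the tube-based scheme under worst-case disturbances. We consider linear systems whose best steady state is strictly admissible, and keep the other weights fixed. For an ellipsoidal disturbance set, the minimal tube, and invertible error dynamics, the settling time is $O(\log(1/\delta))$ if and only if the error dynamics have no positive real eigenvalue and are controllable from the redundant steady-state directions. Otherwise it grows at least as a power of $1/\delta$. In the same setting, we find the exact exponent whenever each positive eigenvalue is semisimple or has a single Jordan block. It is $1$, $1/3$, a ratio of logarithms of eigenvalue moduli, or a rational number fixed by a Jordan block. The results are illustrated analytically on a drone model.
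\end{abstract}

\section{Introduction}

\lettrine{M}{odel} Predictive Control (MPC) for tracking treats the steady state as a decision variable, which preserves feasibility under short horizons and changing references \cite{limon08,krupa}. When several steady states give the same output, steady-state-aware MPC \cite{amiri} selects one through a secondary cost. Jafari Ozoumchelooei and Hosseinzadeh \cite{source} combined this scheme with the tubes of \cite{mayne,limon10} to obtain Robust Steady-State-Aware MPC (RSSA-MPC).

If the preferred steady state conflicts with the reference, the secondary cost biases the output, and \cite[Sec.~IV]{source} proposes to reduce the bias through the weights. One can raise the output weight, which retunes the output loop. Alternatively, one can leave that loop alone and multiply the secondary cost by a small factor $\delta$. We study the second option. The bias is then $O(\delta)$, but the incentive to approach the preferred steady state fades with it. How long does the closed loop take to settle?

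Earlier work addresses neighboring questions. Weights that reproduce a strict priority order are characterized in \cite{weights}. Exponential stability and transient performance with a scaled offset cost are studied in \cite{koehler,ehmann}, without disturbances. Robust reference governors achieve finite-time convergence by keeping a strict margin \cite{gilbert}. The analyses of tube MPC in \cite{source,mayne,limon10} compare the optimal solution with the shifted previous one. That comparison applies equally without a tube, so it cannot improve on the disturbance-free settling time, which is of order $1/\delta$.

The comparison ignores the gain from re-optimizing the nominal initial state. Consider a scalar error $e^+=\phi e+w$ with $|w|\le1$, whose minimal tube has half-width $1/(1-|\phi|)$. If $\phi\ge0$, the disturbance can hold the error at one end of the tube. If $\phi<0$, it cannot, and the optimizer repeatedly finds room to slide the tube toward the preferred steady state at no cost. In higher dimensions, the disturbance can also exploit the curved sides of the tube, which leads to fractional exponents.

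For a strictly admissible target, this paper establishes: i) a settling time of order $1/\delta$ for the minimal tube when a nonnegative real mode of the error dynamics sees the redundant steady-state directions; ii) conditions on the tube gain that give a logarithmic settling time, for smooth disturbance sets in any dimension and for general ones in the plane; and iii) for ellipsoidal disturbances, the minimal tube and invertible error dynamics, a necessary and sufficient condition for logarithmic settling, and the exact exponent otherwise, provided that each positive eigenvalue is semisimple or has a single Jordan block. To our knowledge, this dependence on the tube gain has not been studied before.

Two ingredients come from other areas. The evolution of normal vectors along the boundary of a minimal invariant set is the boundary map of \cite{kourliouros}, applied to linear systems in \cite{lamb}. The algebraic condition in Theorem~\ref{th:fast}(i) is familiar from controllability with nonnegative inputs \cite{evans}.

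Section~\ref{sec:PS} formulates the problem, and Section~\ref{sec:cost} develops the estimates on the optimal cost. The main results are proved in Section~\ref{sec:main} and applied to a drone in Section~\ref{sec:case}. Section~\ref{sec:end} closes with the cases that remain open.

\medskip\noindent\textbf{Notations:} The Euclidean norm is $|y|$, and $\hat y=y/|y|$, $\|y\|_Q^2=y^\top Qy$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. A convex set $\mathcal A$ has support function $h_{\mathcal A}$ and normal cone $\Nc_{\mathcal A}(y)$ at $y$. We write $f\lesssim g$ if $f\le cg$ for a constant $c>0$ that does not depend on $\delta$, time, or the trajectory, and $f\asymp g$ if $f\lesssim g\lesssim f$. The symbol $O(\cdot)$ has the same uniformity. Throughout, $\delta>0$ is sufficiently small, and a positive eigenvalue means a real one.

\section{Preliminaries and Problem Statement}\label{sec:PS}

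\noindent\textbf{Problem Setting:} The plant is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\mathcal X\subset\R^n$, $u_t\in\mathcal U$, and $w_t\in\W$. These sets are convex and compact, and $0\in\W$. The nominal steady states are parameterized, without repetition, as $(M_1\theta,M_2\theta)$. Their output is $L\theta$, where $L=CM_1+DM_2$.

\medskip\noindent\textbf{Tube of Trajectories:} Let $\Phi=A+BK$ be Schur, and write $\Psi=\Phi^\top$. A tube cross-section is a nonempty convex compact set $\F$ that is Robustly Positively Invariant (RPI), that is, $\Phi\F\oplus\W\subseteq\F$. The minimal one, used in \cite{source}, is $\F_\infty=\bigoplus_{i\ge0}\Phi^i\W$. We measure the room left in direction $p$ at $e\in\F$ by
\[
\Delta(p,e)=h_\F(p)-p^\top e\ge0 .
\]
The tightened constraints are $\bar{\mathcal X}=\mathcal X\ominus\F$ and $\bar{\mathcal U}=\mathcal U\ominus K\F$. For a fixed $\epsilon\in(0,1)$, let
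\[
\Theta=\{\theta\mid M_1\theta\in(1-\epsilon)\bar{\mathcal X},\ M_2\theta\in(1-\epsilon)\bar{\mathcal U}\}.
\]

\noindent\textbf{Controller:} Fix a horizon $N\ge1$, a reference $r$, and the secondary cost
\[
g(\theta)=\|M_1\theta-\bar x_{\rm des}\|_{Q_{sx}}^2+\|M_2\theta-\bar u_{\rm des}\|_{Q_{su}}^2 .
\]
At time $t$, RSSA-MPC minimizes
\begin{align}
&\sum_{k=0}^{N-1}\big(\|\bar x_k-M_1\theta\|_{Q_x}^2+\|\bar u_k-M_2\theta\|_{Q_u}^2\big)\nonumber\\
&\quad+\|\bar x_N-M_1\theta\|_{Q_N}^2+\|r-L\theta\|_{Q_r}^2+\delta g(\theta)\label{eq:mpc}
\end{align}
over $\theta$, $\bar x_0$, and $\bar u_0,\dots,\bar u_{N-1}$, subject to
\begin{gather*}
\bar x_{k+1}=A\bar x_k+B\bar u_k,\quad(\bar x_k,\bar u_k)\in\bar{\mathcal X}\times\bar{\mathcal U}\quad(k<N),\\
x_t-\bar x_0\in\F,\qquad(\bar x_N,\theta)\in\Omega .
\end{gather*}
It applies $u_t=\bar u_0^*+K(x_t-\bar x_0^*)$. Here $Q_N$ and $K_\infty$ are the Riccati solution and the optimal gain for $(A,B,Q_x,Q_u)$. The set $\Omega$ consists of the pairs $(\bar x,\theta)$ with $\theta\in\Theta$ from which the terminal law $\bar u=M_2\theta+K_\infty(\bar x-M_1\theta)$ respects the tightened constraints forever. We write the tube constraint as in \cite{mayne}; it agrees with that of \cite{source} for symmetric $\F$.

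\begin{assumption}\label{as:1}
The matrix $B$ has full column rank, $Q_x,Q_u,Q_r\succ0$, and $Q_{sx},Q_{su}\succeq0$. The origin is interior to $\bar{\mathcal X}$ and $\bar{\mathcal U}$.
\end{assumption}

\begin{assumption}\label{as:2}
We have $\ker L\ne\{0\}$ and $r\in\operatorname{im}L$, and $G=\frac12\nabla^2g$ is positive definite on $\ker L$. The best steady state $\theta^\diamond=\arg\min\{g(\theta)\mid L\theta=r\}$ is interior to $\Theta$.
\end{assumption}

Both assumptions hold throughout; $L=0$ is allowed. Let the columns of $R$ be an orthonormal basis of $\ker L$. The columns of
\[
S=M_1R
\]
are the \emph{redundant steady-state directions}. They are independent, since $M_1\theta=0$ implies $BM_2\theta=0$.

Let $\theta_\delta$ minimize the last two terms of \eqref{eq:mpc}. Up to a constant, these terms equal $\|\theta-\theta_\delta\|_H^2$, where
\[
H=L^\top Q_rL+\delta G,\qquad\lambda_{\min}(H)\gtrsim\delta .
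\]
Comparison with $\theta^\diamond$ shows that $\theta_\delta$ is bounded. Stationarity then gives $L(\theta_\delta-\theta^\diamond)=O(\delta)$ and $R^\top G(\theta_\delta-\theta^\diamond)=0$, so $\theta_\delta=\theta^\diamond+O(\delta)$. In particular, $\Theta$ contains a closed ball of fixed radius $r_0>0$ about $\theta_\delta$. Put $x^\delta=M_1\theta_\delta$.

\medskip\noindent\textbf{Goal:} For a tolerance $\rho\in(0,1/2]$, let $T(\delta,\rho)$ be the least $T$ such that
\[
\dist(x_t-x^\delta,\F)\le\rho\quad\text{for all }t\ge T,
\]
for every feasible $x_0$ and every disturbance sequence.

\begin{problem}\label{pr:1}
Determine how the worst-case settling time $T(\delta,\rho)$ grows as $\delta\to0$, and how this growth depends on the tube gain $K$.
\end{problem}

\section{Cost Decrease in Robust Steady-State-Aware MPC}\label{sec:cost}

For the optimal solution at time $t$, write $\theta_t$ for the parameter, and define
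\begin{gather*}
e_t=x_t-\bar x_0^*,\qquad z_t=\bar x_0^*-M_1\theta_t,\\
\vartheta_t=\theta_t-\theta_\delta,\qquad b_t=R^\top\vartheta_t .
\end{gather*}
Let $E_t$ be the optimal value of \eqref{eq:mpc} with its last two terms replaced by $\|\theta-\theta_\delta\|_H^2$. Compactness gives $E_t\lesssim1$. The shifted solution is feasible at time $t+1$ \cite{mayne,limon10}, so
\begin{equation}\label{eq:dec}
E_{t+1}\le E_t-\|z_t\|_{Q_x}^2 .
\end{equation}
The first lemma recovers the term that \eqref{eq:dec} discards. Put $A_\infty=A+BK_\infty$ and $c_t=Q_Nz_t$.

\begin{lemma}\label{le:local}
There is $r_1>0$, independent of $\delta$, such that $|z_t|<r_1$ implies $E_t=\|z_t\|_{Q_N}^2+\|\vartheta_t\|_H^2$ and
\begin{gather}
x_{t+1}=M_1\theta_t+A_\infty z_t+\Phi e_t+w_t,\label{eq:next}\\
c_t\in\Nc_\F(e_t),\quad\nu_t:=M_1^\top c_t-H\vartheta_t\in\Nc_\Theta(\theta_t),\label{eq:kkt}\\
\nu_t^\top\vartheta_t\ge r_0|\nu_t|,\qquad\vartheta_t=Rb_t+O(|z_t|).\label{eq:slow}
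\end{gather}
If also $|z_{t+1}|<r_1$, then
\begin{align}
E_t-E_{t+1}\ge{}&\|z_t\|_{Q_x}^2+\|\theta_{t+1}-\theta_t\|_H^2\nonumber\\
&+2\Delta(c_{t+1},\Phi e_t+w_t).\label{eq:diss}
\end{align}
\end{lemma}

\begin{proof}
Because of the margin $\epsilon$, there is $r_1>0$ such that the terminal law is feasible from $M_1\theta+z$ whenever $\theta\in\Theta$ and $|z|<r_1$. For given $(z,\theta)$ it is then optimal, with tracking cost $\|z\|_{Q_N}^2$. Hence $(e_t,\theta_t)$ is a local, and therefore global, minimizer on $\F\times\Theta$ of the convex function
\[
V_t(e,\theta)=\|x_t-e-M_1\theta\|_{Q_N}^2+\|\theta-\theta_\delta\|_H^2 .
\]
This gives the formula for $E_t$, \eqref{eq:next}, and \eqref{eq:kkt}.

Testing $\nu_t$ against the ball about $\theta_\delta$ yields $r_0|\nu_t|\le\nu_t^\top\vartheta_t\le c_t^\top M_1\vartheta_t\lesssim|z_t|$. Thus $|H\vartheta_t|\lesssim|z_t|$. It follows that $\delta|\vartheta_t|\lesssim|z_t|$, and then that $|L^\top Q_rL\vartheta_t|\lesssim|z_t|$. This proves \eqref{eq:slow}.

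Finally, $V_{t+1}(\Phi e_t+w_t,\theta_t)\le E_t-\|z_t\|_{Q_x}^2$. Expand the left side about the minimizer $(e_{t+1},\theta_{t+1})$. The quadratic part is at least $\|\theta_{t+1}-\theta_t\|_H^2$. The linear part is
\[
2c_{t+1}^\top(e_{t+1}-\Phi e_t-w_t)+2\nu_{t+1}^\top(\theta_{t+1}-\theta_t),
\]
which is at least $2\Delta(c_{t+1},\Phi e_t+w_t)$ by \eqref{eq:kkt}.
\end{proof}

\subsection{Trajectories with Little Cost Decrease}

\begin{definition}
A \emph{$\gamma$-stall of length $\tau\ge0$} is a closed-loop trajectory with $E_{\tau+1}>(1-\gamma)E_0$.
\end{definition}

During a stall, the error stays on the boundary of the tube, and its normal keeps opposing one redundant direction. The constants in the next lemma do not depend on $\gamma$ or $\tau$.

\begin{lemma}\label{le:stall}
For sufficiently small $\gamma>0$, every $\gamma$-stall of length $\tau$ has $E_0\lesssim\delta$. Moreover, for $0\le t\le\tau$ there are unit vectors $q_t\in\Nc_\F(e_t)$ and vectors $a_t$ with $|a_t|\asymp1$ such that
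\begin{equation}\label{eq:sign}
a_t^\top S^\top q_t\gtrsim\eta_t:=|S^\top q_t|>0 .
\end{equation}
For $1\le t\le\tau$, with $\sigma_t=\Delta(q_t,\Phi e_{t-1}+w_{t-1})$,
\begin{gather}
|a_t-a_{t-1}|+|e_t-\Phi e_{t-1}-w_{t-1}|\lesssim\sqrt\gamma,\label{eq:drift}\\
\sum_{t=1}^\tau\chi_t\lesssim\gamma,\quad\text{where }\chi_t:=\frac{\delta}{\eta_t^2}+\frac{\sigma_t}{\eta_t}.\label{eq:budget}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:dec}, $\sum_{t\le\tau}|z_t|^2\lesssim\gamma E_0$, so Lemma~\ref{le:local} applies for $t\le\tau$. It gives
\[
\sqrt{E_t}=\sqrt\delta\,\|Rb_t\|_G+O(\sqrt{\gamma E_0}).
\]
Hence $|b_t|\asymp d:=\sqrt{E_0/\delta}$. Since $\Theta$ is bounded, $d\lesssim1$ and $E_0\lesssim\delta$. Also $|z_t|\lesssim\sqrt{\gamma\delta}\,d$.

By \eqref{eq:kkt}, $S^\top c_t=\delta R^\top G\vartheta_t+R^\top\nu_t$, so $|S^\top c_t|\lesssim\delta d+|\nu_t|$. On the other hand, \eqref{eq:slow} gives $b_t^\top S^\top c_t\gtrsim\delta d^2+|\nu_t|$. With $a_t=b_t/d$, we obtain
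\[
a_t^\top S^\top c_t\gtrsim\delta d+|\nu_t|\gtrsim|S^\top c_t| .
\]
Thus $c_t\ne0$, the vector $q_t=\hat c_t$ satisfies \eqref{eq:sign}, and $|c_t|\gtrsim\delta d/\eta_t$.

Both $\sum|c_t|^2$ and, by \eqref{eq:diss}, $\sum|c_t|\sigma_t$ are $O(\gamma\delta d^2)$. Inserting the lower bound on $|c_t|$ and using $d\lesssim1$ proves \eqref{eq:budget}. Inequality \eqref{eq:diss} also gives $|\theta_t-\theta_{t-1}|\lesssim\sqrt\gamma\,d$. Together with \eqref{eq:next}, this proves \eqref{eq:drift}.
\end{proof}

Fix a small $\gamma$, and suppose that all $\gamma$-stalls are shorter than an integer $\tau^*(\delta)\ge1$. By Lemma~\ref{le:stall}, $E_t$ contracts by $1-\gamma$ at every step until it is $O(\delta)$. Afterwards, it does so every $\tau^*+1$ steps. Since $\dist(x_t-x^\delta,\F)^2\le|z_t+M_1\vartheta_t|^2\lesssim E_t/\delta$,
\begin{equation}\label{eq:upper}
T(\delta,\rho)\lesssim\log(1/\delta)+\tau^*(\delta)\log(1/\rho),
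\end{equation}
uniformly in $\rho$. As $\chi_t\gtrsim\delta$, one can always take $\tau^*\lesssim1/\delta$.

\subsection{Disturbances that Delay Settling}

\begin{lemma}\label{le:lower}
Let $\F=\F_\infty$. Suppose that for each $\delta$ there are $\eta>0$, $\sigma\ge0$, a unit vector $a$, and vectors $p_t$ with $|p_t|\asymp1$ such that, for all $t\ge0$ and $e\in\F$,
\begin{equation}\label{eq:test}
S^\top p_t=\eta a,\qquad\Delta(\Psi p_{t+1},e)\le\Delta(p_t,e)+\sigma .
\end{equation}
Assume either that $\eta\asymp1$, or that $\F$ is strictly convex, $\eta\to0$, and $\eta^2/\delta\to\infty$. Then, for every sufficiently small fixed $\rho$,
\[
T(\delta,\rho)\gtrsim\min\{\eta^2/\delta,\ \eta/\sigma\}.
\]
In the second case, the threshold for $\rho$ depends only on $\F$, $S$, and $r_0$.
\end{lemma}

\begin{proof}
Take $x_0=x^\delta+r_0Sa+e$, where $e\in\F$ and $\Delta(p_0,e)=0$. Resting at $\theta_\delta+r_0Ra$ is feasible, so $E_0\lesssim\delta$ and $\sum_t|z_t|^2\lesssim\delta$. Lemma~\ref{le:local} therefore applies at all times. Let $w_t$ maximize $p_{t+1}^\top w$ on $\W$, and put
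\[
\phi_t=p_t^\top(x_t-x^\delta)-h_\F(p_t).
\]
Minimality gives $h_\F(p)=h_\F(\Psi p)+h_\W(p)$. Hence, by \eqref{eq:next} and \eqref{eq:slow},
\begin{align}
\phi_t&=\eta a^\top b_t-\Delta(p_t,e_t)+O(|z_t|),\label{eq:phi}\\
\phi_{t+1}&=\eta a^\top b_t-\Delta(\Psi p_{t+1},e_t)+O(|z_t|).\nonumber
\end{align}
Since $\phi_0=r_0\eta$, the Cauchy--Schwarz inequality yields $\phi_t\ge r_0\eta-t\sigma-O(\sqrt{t\delta})$. Thus $\phi_t\ge r_0\eta/2$ for all $t$ up to a constant multiple of $\min\{\eta^2/\delta,\eta/\sigma\}$. As $\dist(x_t-x^\delta,\F)\ge\phi_t/|p_t|$, the first case follows.

In the second case, consider such a time $t$. Equation \eqref{eq:phi} gives $|b_t|\ge r_0/4$ and $\Delta(\hat p_t,e_t)=o(1)$ as $\delta\to0$. Suppose that $|x_t-x^\delta-e'|\le\rho$ for some $e'\in\F$. Since $\phi_t\ge0$, both $e'$ and $e_t$ lie in the cap $\{e\in\F\mid\Delta(\hat p_t,e)\le\rho\}$. Yet $|e'-e_t|\ge|Sb_t|-\rho-o(1)$. By strict convexity and compactness, the diameters of these caps tend to zero with $\rho$, uniformly in the direction. This is a contradiction for small $\rho$.
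\end{proof}

\section{Settling-Time Properties of RSSA-MPC}\label{sec:main}

This section addresses Problem~\ref{pr:1}. We first treat the slowest case, then the logarithmic case, and finally the exponents in between.

Let $\Cc=\sum_{i\ge0}\Phi^i\operatorname{im}S$. Then $\Cc^\perp$ is the largest $\Psi$-invariant subspace of $\ker S^\top$. We call the eigenvalues of $\Phi$ on $\Cc$ \emph{controllable}, and those of $\Psi$ on $\Cc^\perp$ \emph{uncontrollable}. These terms refer to the pair $(\Phi,S)$, and a multiple eigenvalue can be of both kinds.

\begin{theorem}\label{th:slow}
Let $\F=\F_\infty$. Suppose that $\W=\{0\}$, or that $\Psi v=\lambda v$ for some $\lambda\in[0,1)$ and some $v$ with $S^\top v\ne0$. Then $T(\delta,\rho)\asymp1/\delta$ for every sufficiently small fixed $\rho$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound, apply Lemma~\ref{le:lower} with $p_t=v$ and $\sigma=0$, noting that $\Delta(\lambda v,e)=\lambda\Delta(v,e)$. If $\W=\{0\}$, then $\Delta\equiv0$, and any $v$ with $S^\top v\ne0$ will do.
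\end{proof}

The remaining results use P\'olya's theorem \cite[Thm.~56]{hlp}: if a real polynomial is positive on $[0,\infty)$, its product with a sufficiently high power of $1+s$ has only positive coefficients. Apply it to $\prod(s-\lambda)$, taken with multiplicity over the controllable eigenvalues outside $[0,1)$. We obtain a multiple of this product,
\begin{equation}\label{eq:polya}
\pi(s)=\sum_{j=0}^m\pi_js^j,\qquad m\ge n,\quad\pi_0,\dots,\pi_m>0 .
\end{equation}

\begin{theorem}\label{th:fast}
Let $\F$ be any convex compact RPI set, possibly the minimal one. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The set $\W$ has nonempty interior and a unique outer unit normal at each boundary point, $(\Phi,S)$ is controllable, and $\Phi$ has no eigenvalue in $[0,1)$.
\item[(ii)] We have $n=2$ and $\W\ne\{0\}$, and $\Phi$ has a nonreal eigenvalue $\lambda$ such that $\lambda/|\lambda|$ is not a third or fourth root of unity.
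\end{enumerate}
Then $T(\delta,\rho)\lesssim\log(1/\delta)+\log(1/\rho)$, uniformly in $\rho$.
\end{theorem}

\begin{proof}
By \eqref{eq:upper}, it suffices to find $\gamma$ for which the lengths of $\gamma$-stalls are bounded uniformly in $\delta$. Otherwise, there are stalls with $\gamma\to0$ and $\tau\to\infty$. By Lemma~\ref{le:stall}, a diagonal subsequence yields $a\ne0$, $e_t\in\F$, $w_t\in\W$, and unit vectors $q_t\in\Nc_\F(e_t)$ with
\begin{equation}\label{eq:limit}
e_{t+1}=\Phi e_t+w_t,\qquad a^\top S^\top q_t\gtrsim|S^\top q_t|
\end{equation}
for all $t\ge0$. Since $\Phi\F+w_t$ and $\Phi e_t+\W$ lie in $\F$ and contain $e_{t+1}$,
\begin{equation}\label{eq:cones}
\Psi\Nc_\F(e_{t+1})\subseteq\Nc_\F(e_t),\quad\Nc_\F(e_{t+1})\subseteq\Nc_\W(w_t).
\end{equation}

In case (i), $\Nc_\F(e_t)$ is a ray for $t\ge1$, and $\Psi$ is invertible. So $\Psi^jq_{m+1}$ is a positive multiple of $q_{m+1-j}$ for $j\le m$. Since $\pi(\Psi)=0$,
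\[
0=a^\top S^\top\pi(\Psi)q_{m+1}\gtrsim\sum_{j=0}^m|S^\top\Psi^jq_{m+1}| .
\]
Controllability forces $q_{m+1}=0$, a contradiction.

In case (ii), choose coordinates in which $\Phi$ is a positive multiple of a rotation. This rotation has infinite order or order at least five. Hence each of its orbits, forward or backward, visits every open sector wider than $72^\circ$ infinitely often. The set $\F$ has interior, as it contains a translate of $\W\oplus\Phi\W$. By \eqref{eq:cones}, the cones $\mathcal K_t=\Psi^t\Nc_\F(e_t)$ therefore form a decreasing sequence of nonzero closed sectors.

Choose a normal cone of $\W$ other than $\{0\}$, and a nonzero vector $v$ on its boundary. Then $v$ is interior to no normal cone of $\W$, since interior vectors have a unique maximizer. By \eqref{eq:cones}, $\Psi^tv$ is not interior to $\mathcal K_t$ for $t\ge1$. So $\bigcap_t\mathcal K_t$ is at most $72^\circ$ wide. For large $t$, all nonzero vectors of $\mathcal K_t$ thus lie in one fixed open sector of width $90^\circ$. This sector contains $-\Phi^{-t}Sa$ infinitely often. At such times, $q_t^\top Sa=(\Psi^tq_t)^\top\Phi^{-t}Sa<0$, contrary to \eqref{eq:limit}.
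\end{proof}

We now turn to the intermediate cases. Let $\lambda_c$ be the smallest modulus of a controllable eigenvalue, and let $\mu$ be the largest modulus of an uncontrollable one.

\begin{theorem}\label{th:exp}
Let $\W$ be a full-dimensional ellipsoid centered at the origin, let $\F=\F_\infty$, and let $\Phi$ be invertible. The following statements hold as $\delta\to0$, for every sufficiently small fixed $\rho$.

(a) Suppose that $\Cc\ne\R^n$ and that no controllable eigenvalue is positive. Then $T(\delta,\rho)=\delta^{-\kappa+o(1)}$, where
\begin{equation}\label{eq:ka}
\kappa=\begin{cases}\dfrac13,&\mu\ge\lambda_c^2,\\[2mm]
\dfrac{\log\lambda_c}{2\log\mu-\log\lambda_c},&\mu<\lambda_c^2.\end{cases}
\end{equation}
If $\mu>\lambda_c^2$, then $T(\delta,\rho)\asymp\delta^{-1/3}$.

(b) Suppose that the set $\Lambda$ of positive controllable eigenvalues is nonempty, and that each $\lambda\in\Lambda$ has a single Jordan block in $\Phi$. Let $\ell_\lambda$ be its size, and let $k_\lambda\in\{0,\dots,\ell_\lambda-1\}$ be the multiplicity of $\lambda$ as an uncontrollable eigenvalue. Then $T(\delta,\rho)\asymp\delta^{-\kappa}$, where
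\begin{equation}\label{eq:kb}
\kappa=\max_{\lambda\in\Lambda}\frac{2\ell_\lambda-k_\lambda}{2\ell_\lambda+k_\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Change coordinates so that $\W$ is the unit ball. This changes distances only by bounded factors. For $e=\sum_i\Phi^iw^{(i)}$ with $|w^{(i)}|\le1$,
\begin{equation}\label{eq:series}
\Delta(p,e)=\sum_{i\ge0}\big(|\Psi^ip|-(\Psi^ip)^\top w^{(i)}\big).
\end{equation}
If $q\ne0$ is normal to $\F$ at $e$, then every $w^{(i)}$ equals $\widehat{\Psi^iq}$; compare \cite{lamb}. In particular, $\F$ is strictly convex.

In case (b), the generalized eigenspace of $\Psi$ for $\lambda\in\Lambda$ has a basis with
\[
\Psi v_i=\lambda(v_i+v_{i-1}),\qquad1\le i\le\ell,\quad v_0=0,
\]
where we drop the subscript $\lambda$. Its invariant subspaces are spanned by initial segments of this basis. So $v_1,\dots,v_k\in\Cc^\perp$ and $S^\top v_{k+1}\ne0$. If some $k$ is zero, Theorem~\ref{th:slow} proves the claim. We therefore assume that all $k\ge1$.

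\smallskip\emph{Step 1: A perturbation bound.} For $\varsigma$ in a compact subset of $(0,1)$, $p\ne0$, and $e\in\F$, we claim that
\begin{align}
&\Delta(\varsigma p+\xi,e)-\Delta(p,e)\nonumber\\
&\qquad\lesssim\sum_{i\ge0}\min\Big\{|\Psi^i\xi|,\frac{|\Psi^i\xi|^2}{|\Psi^ip|}\Big\}.\label{eq:pert}
\end{align}
By \eqref{eq:series}, it suffices to treat one term $\psi(y)=|y|-y^\top w$ with $|w|\le1$. Clearly, $\psi(\varsigma y+\xi)\le\psi(y)+2|\xi|$. Concavity of the square root also gives
\[
\psi(\varsigma y+\xi)\le\varsigma\psi(y)+\xi^\top(\hat y-w)+\frac{|\xi|^2}{2\varsigma|y|}.
\]
Since $|\hat y-w|^2\le2\psi(y)/|y|$, the middle term is at most $(1-\varsigma)\psi(y)+|\xi|^2/(2(1-\varsigma)|y|)$. This proves \eqref{eq:pert}.

\smallskip\emph{Step 2: Lower bound in (a).} This step uses $\Cc\ne\R^n$, but not the assumption on positive eigenvalues. Take an eigenvector $v$ of $\Psi$ in the complexification of $\Cc^\perp$, with eigenvalue $\mu\exp(\mathrm i\varphi)$. Choose it real if the eigenvalue is real. The vectors $\tilde v_t=\operatorname{Re}(\exp(-\mathrm i\varphi t)v)$ satisfy
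\[
S^\top\tilde v_t=0,\quad\Psi\tilde v_{t+1}=\mu\tilde v_t,\quad|\Psi^i\tilde v_t|\asymp\mu^i .
\]
The real generalized eigenspace of $\Psi$ for a controllable eigenvalue of modulus $\lambda_c$ is invariant and is not contained in $\Cc^\perp$. It therefore contains a vector $f$ with $|S^\top f|=1$. Put $p_t=\tilde v_t+\eta f$. Then $\Psi p_{t+1}=\mu p_t+\xi$, where $\xi=\eta(\Psi-\mu I)f$.

Let $\alpha\in(0,1]$ satisfy $\lambda_c^{1+\alpha}<\mu^\alpha$, and choose $\lambda_+>\lambda_c$ satisfying the same inequality. Both $|\Psi^i\xi|$ and $\eta|\Psi^if|$ are $O(X_i)$, where $X_i=\eta\lambda_+^i$. If $X_i/\mu^i$ is below a small constant, then $|\Psi^ip_t|\gtrsim\mu^i$, and the $i$th term of \eqref{eq:pert} is $O(X_i^2/\mu^i)$. Otherwise we use the bound $O(X_i)$. In both cases the term is $O(X_i^{1+\alpha}\mu^{-\alpha i})$.

Summing, \eqref{eq:test} holds with $\sigma\asymp\eta^{1+\alpha}$. With $\eta=\delta^{1/(2+\alpha)}$, Lemma~\ref{le:lower} gives
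\begin{equation}\label{eq:alpha}
T(\delta,\rho)\gtrsim\delta^{-\alpha/(2+\alpha)}.
\end{equation}
The supremum of $\alpha/(2+\alpha)$ over the permitted $\alpha$ is \eqref{eq:ka}. If $\mu>\lambda_c^2$, then $\alpha=1$ is permitted.

\smallskip\emph{Step 3: Lower bound in (b).} For $\lambda\in\Lambda$, let $s=\delta^{1/(2\ell+k)}$ and $p_t=p=\sum_{i=1}^\ell s^{i-1}v_i$. Then
\[
\eta=|S^\top p|\asymp s^k,\qquad\Psi p=\lambda(1+s)p-\lambda s^\ell v_\ell .
\]
On this generalized eigenspace, the norms of $(\Psi/\lambda)^i$ and its inverse grow at most polynomially in $i$. Since $\lambda<1$, the sum in \eqref{eq:pert} is $O(s^{2\ell})$. Lemma~\ref{le:lower} gives $T(\delta,\rho)\gtrsim s^{k-2\ell}$, as required.

\smallskip\emph{Step 4: Normals during a stall.} By \eqref{eq:upper}, it remains to bound the length $\tau$ of a $\gamma$-stall for some small fixed $\gamma$. Minimality gives $\sigma_t\ge\Delta(\Psi q_t,e_{t-1})$. Hence \eqref{eq:series} implies, for every $i\ge0$,
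\begin{equation}\label{eq:angle}
\sigma_t\ge\tfrac12|\Psi^{i+1}q_t|\,\big|\widehat{\Psi^{i+1}q_t}-\widehat{\Psi^iq_{t-1}}\big|^2 .
\end{equation}
Put $\beta_t=|\widehat{\Psi q_t}-q_{t-1}|$ and $\zeta_t=\beta_t/\eta_t$. The case $i=0$ gives $\beta_t^2\lesssim\sigma_t\lesssim\gamma$. By the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{eq:third}
\chi_t\gtrsim\Big(\frac{\delta}{\eta_t^2}\Big)^{1/3}\Big(\frac{\beta_t^2}{\eta_t}\Big)^{2/3}=\delta^{1/3}\zeta_t^{4/3}.
\end{equation}

For $m\le t\le\tau$, let $\bar\beta_t=\sum_{j=0}^{m-1}\beta_{t-j}$. For $0\le j\le m$, the vector $\Psi^jq_t$ equals $q_{t-j}$ times a factor $\asymp1$, up to an error $O(\bar\beta_t)$. Moreover, $a_t^\top S^\top q_{t-j}\gtrsim\eta_{t-j}$ for small $\gamma$, by \eqref{eq:sign} and \eqref{eq:drift}. Use the positive coefficients in \eqref{eq:polya}, together with $\dist(y,\Cc^\perp)\asymp\sum_{j\le m}|S^\top\Psi^jy|$, to obtain
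\begin{equation}\label{eq:pos}
\dist(q_t,\Cc^\perp)+\sum_{j=0}^m\eta_{t-j}\lesssim|S^\top\pi(\Psi)q_t|+\bar\beta_t .
\end{equation}

Call $t\in\{m,\dots,\tau\}$ \emph{regular} if $\zeta_{t-j}\le\zeta_*$ for $0\le j<m$, where $\zeta_*>0$ is a small constant. By \eqref{eq:budget} and \eqref{eq:third}, only $O(\delta^{-1/3})$ times in $\{0,\dots,\tau\}$ are not regular. At a regular time, $\bar\beta_t$ is absorbed by the left side of \eqref{eq:pos}, so
\begin{equation}\label{eq:reg}
0<\eta_t\lesssim|S^\top\pi(\Psi)q_t| .
\end{equation}

\smallskip\emph{Step 5: Upper bound in (a).} Here $S^\top\pi(\Psi)=0$, by the Cayley--Hamilton theorem on $\Cc$. No time is regular, and so $\tau\lesssim\delta^{-1/3}$. This settles the case $\mu\ge\lambda_c^2$.

Suppose that $\mu<\lambda_c^2$. Then $\Cc^\perp$ has a $\Psi$-invariant complement $\mathcal V$. Given $\mu<\mu_+<\lambda_-<\lambda_c$, choose norms such that $\|\Psi y\|\le\mu_+\|y\|$ on $\Cc^\perp$ and $\|\Psi y\|\ge\lambda_-\|y\|$ on $\mathcal V$. For $y\ne0$, let $s(y)$ be the norm of its $\mathcal V$-component divided by that of its $\Cc^\perp$-component. Then
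\[
s(\Psi y)\ge\Gamma s(y),\qquad\Gamma=\lambda_-/\mu_+>1 .
\]
For $m\le t\le\tau$, inequalities \eqref{eq:budget} and \eqref{eq:pos} give $\sqrt\delta\lesssim\eta_t\lesssim s(q_t)\lesssim\sqrt\gamma$. Let $i_t$ be the least $i\ge0$ with $s(\Psi^iq_t)\ge1$. For small $\gamma$,
\[
\eta_t\lesssim\Gamma^{-i_t},\qquad2\le i_t\lesssim\log(1/\delta).
\]
The integers $i_t,i_{t+2},\dots$ can increase strictly only $O(\log(1/\delta))$ times in a row. Thus every interval of a suitable length $O(\log(1/\delta))$ contains times $t,t+2$ with $i_{t+2}\le i_t$.

For such $t$, put $i=i_{t+2}-2$. Then $s(\Psi^{i+2}q_{t+2})\ge1$, while $s(\Psi^iq_t)\le1/\Gamma$. The directions of these two vectors are separated by a positive constant. At least one of them is therefore separated from the direction of $\Psi^{i+1}q_{t+1}$ by half that constant. By \eqref{eq:angle}, for $j=1$ or $j=2$,
\[
\sigma_{t+j}\gtrsim|\Psi^{i+j}q_{t+j}|\gtrsim\lambda_-^i\eta_{t+j}.
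\]
Consequently,
\[
\chi_t+\chi_{t+1}+\chi_{t+2}\gtrsim\delta\Gamma^{2i}+\lambda_-^i\ge\delta^{\kappa'},
\]
where $\kappa'=\log\lambda_-/(2\log\mu_+-\log\lambda_-)$. The last inequality holds because one term increases with $i$, the other decreases, and they cross at the value $\delta^{\kappa'}$. By \eqref{eq:budget}, $\tau\lesssim\delta^{-\kappa'}\log(1/\delta)$. Since $\kappa'$ can be taken arbitrarily close to $\kappa$, part (a) follows.

\smallskip\emph{Step 6: Upper bound in (b).} For $\lambda\in\Lambda$, let $y^1,\dots,y^\ell$ be the coordinates, in the basis $(v_i)$, of the spectral projection of $y$. Define $[y]_\lambda=\max_{i>k}\Gamma^i|y^i|$, where $\Gamma$ is now a large constant, and let $[y]=\max_{\lambda\in\Lambda}[y]_\lambda$. Then
\[
\big|[\Psi y]_\lambda-\lambda[y]_\lambda\big|\le[y]_\lambda/\Gamma .
\]
If $[y]=0$, then $y$ has no component of positive eigenvalue modulo $\Cc^\perp$, so $\pi(\Psi)y\in\Cc^\perp$. Hence $|S^\top\pi(\Psi)y|\lesssim[y]$ for all $y$. At a regular time, \eqref{eq:reg} gives
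\begin{equation}\label{eq:chain}
\eta_t\lesssim[q_t],\qquad|\Psi q_t|\,q_{t-1}=\Psi q_t+O(\zeta_t[q_t]).
\end{equation}
Let $\lambda(t)$ be the largest eigenvalue attaining the maximum in $[q_t]$. Take $1/\Gamma$, and then $\zeta_*$, small relative to the gaps in $\Lambda$. Then \eqref{eq:chain} implies $\lambda(t-1)\ge\lambda(t)$ at regular times. The regular times therefore split into $O(\delta^{-1/3})$ intervals, on each of which $\lambda(t)$ is constant.

Cut an interval with eigenvalue $\lambda$ into windows of length $\omega=\lceil\delta^{-1/(2\ell+k)}\rceil$ and one shorter remainder. Put $\kappa_\lambda=(2\ell-k)/(2\ell+k)$. Since $k<\ell$, we have $\frac13+\frac1{2\ell+k}\le\kappa_\lambda$. So all remainders and non-regular times together have length $O(\delta^{-\kappa})$. By \eqref{eq:budget}, it suffices to prove that every window satisfies
\begin{equation}\label{eq:window}
\textstyle\sum\chi_t\gtrsim\omega\delta^{\kappa_\lambda}.
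\end{equation}

Enumerate the window backward as $t_j=t_0-j$, $0\le j<\omega$. Put $\varrho_0=1$ and $\varrho_{j+1}=\varrho_j|\Psi q_{t_j}|/\lambda$. Let $Y_j^1,\dots,Y_j^\ell$ be the coordinates of $\varrho_jq_{t_j}$, set $Y_j^{\ell+1}=0$, and let $U=\max_{j<\omega,\,i>k}|Y_j^i|>0$. By \eqref{eq:chain},
\begin{gather}
Y_{j+1}^i=Y_j^i+Y_j^{i+1}+O(\zeta_{t_j}U),\label{eq:Y}\\
|Y_j^1|\lesssim\varrho_j\lesssim U/\eta_{t_j}.\label{eq:Y1}
\end{gather}
Let $\tilde Y$ solve \eqref{eq:Y} without the error term, with $\tilde Y_0=Y_0$. Variation of constants gives
\[
|Y_j^i-\tilde Y_j^i|\lesssim Z\omega^{k+1-i}U,\qquad Z:=\omega^{\ell-k-1}\sum_j\zeta_{t_j}.
\]

Suppose first that $Z$ is below a small constant. Then $|\tilde Y_j^i|\ge U/2$ for some $j$ and some $i>k$. The sequence $\tilde Y^1$ is a polynomial in $j$ of degree less than $\ell$, and $\tilde Y^i$ is its $(i-1)$th forward difference. Rescale $j$ by $\omega$ and use the equivalence of norms on polynomials of bounded degree. For large $\omega$, this gives
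\[
|\tilde Y_j^i|\lesssim\omega^{1-i}\Big(\frac1\omega\sum_{j'<\omega}|\tilde Y_{j'}^1|^2\Big)^{1/2}.
\]
Thus the root mean square of $\tilde Y^1$ is $\gtrsim\omega^kU$. Since $Z$ is small, the same holds for $Y^1$. By \eqref{eq:Y1},
\[
\sum_j\delta/\eta_{t_j}^2\gtrsim\delta\omega^{2k+1}\asymp\omega\delta^{\kappa_\lambda}.
\]

Otherwise $Z\gtrsim1$, and \eqref{eq:third} with H\"older's inequality gives
\[
\sum_j\chi_{t_j}\gtrsim\delta^{1/3}\omega^{1-4(\ell-k)/3}\asymp\omega\delta^{\kappa_\lambda}.
\]
In both cases \eqref{eq:window} holds, which completes the proof.
\end{proof}

\begin{corollary}\label{co:iff}
Let $\W$, $\F$, $\Phi$, and $\rho$ be as in Theorem~\ref{th:exp}. Then $T(\delta,\rho)=O(\log(1/\delta))$ if and only if $(\Phi,S)$ is controllable and $\Phi$ has no positive eigenvalue. Otherwise, $T(\delta,\rho)$ grows at least as a positive power of $1/\delta$. If each positive eigenvalue is semisimple or has a single Jordan block, the exponent is given by Theorem~\ref{th:slow} or Theorem~\ref{th:exp}.
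\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:fast}(i). If $(\Phi,S)$ is uncontrollable, \eqref{eq:alpha} holds for small $\alpha>0$. If it is controllable, every eigenvector $v$ of $\Psi$ has $S^\top v\ne0$, so Theorem~\ref{th:slow} applies to any positive eigenvalue. For the last statement, a semisimple positive controllable eigenvalue also has an eigenvector with $S^\top v\ne0$. If there is no such eigenvalue, Theorem~\ref{th:exp} applies.
\end{proof}

The exponents do not depend on $N$, $\epsilon$, or the fixed weights, although the constants may. With $A=B=I_n$, both $\Phi$ and $\operatorname{im}S$ can be chosen freely. Hence every real number in $(0,1/3]$ and every rational number in $(1/3,1]$ occurs as an exponent.

\begin{remark}\label{re:design}
If $(A,B)$ is controllable, the conditions on $K$ in Theorem~\ref{th:fast}(i) can always be met. As in the proof of Heymann's lemma \cite{hautus}, any nonzero $s_1\in\operatorname{im}S$ extends to a basis of the form $s_{i+1}=As_i+Bu_i$. A gain with $Ks_i=u_i$ makes $(\Phi,S)$ controllable, so all gains outside a proper algebraic set do. Pole placement supplies a nonempty open set of stabilizing gains with no pole in $[0,1)$. Assumptions~\ref{as:1} and \ref{as:2} must then be checked for the resulting tube.
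\end{remark}

\begin{remark}
In practice, $\F_\infty$ is replaced by an RPI outer approximation \cite{rakovic}. Theorem~\ref{th:fast} covers such sets, including polytopes, whereas Theorem~\ref{th:exp} concerns the exact minimal tube. If $\Phi\F\oplus\W$ lies in the interior of $\F$, then $\sigma_t\gtrsim1$, and settling is logarithmic for every gain. The constant, however, depends on the margin. For a tube within Hausdorff distance $\alpha$ of $\F_\infty$, the proof of Lemma~\ref{le:lower} loses only $O(\alpha)$ per step. So the eigenvector condition of Theorem~\ref{th:slow} still forces $T(\delta,\rho)\gtrsim1/(\delta+\alpha)$.
\end{remark}

\section{Case Study}\label{sec:case}

This section applies the theorems to the Parrot Bebop 2 model of \cite{source}; no simulation is involved. The model consists of three decoupled controllable axes, each with a position, a velocity, and one input. Its steady states are hovering positions. We take the horizontal position as the output and leave the altitude to the secondary cost, so that $S$ is the altitude direction. The constraints and the target are chosen to satisfy Assumptions~\ref{as:1} and \ref{as:2}.

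For a stabilizing gain that acts on each axis separately, $\Cc$ is the plane of altitude and vertical velocity. The vertical poles are then the controllable eigenvalues, and $\mu$ is the spectral radius of the horizontal loops. Table~\ref{tab:1} lists the results for a ball $\W\subset\R^6$, the minimal tube, and invertible $\Phi$. Its middle rows show that the horizontal poles affect how fast the altitude settles, although the axes interact only through the shape of the tube. The last row follows from Remark~\ref{re:design}.

\begin{table}[t]
\centering
\caption{Worst-case settling time of the drone model.}\label{tab:1}
\begin{tabular}{lll}
\hline
Vertical poles & Horizontal loops & $T(\delta,\rho)$\\
\hline
$0.5,\ 0.7$ & any stable & $\asymp\delta^{-1}$\\
$0.8\exp(\pm\mathrm i\pi/6)$ & $\mu=0.8$ & $\asymp\delta^{-1/3}$\\
$0.8\exp(\pm\mathrm i\pi/6)$ & $\mu=0.8^3$ & $\delta^{-1/5+o(1)}$\\
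\multicolumn{2}{l}{Generic coupled gain, all poles nonreal} & $O(\log(1/\delta))$\\
\hline
\end{tabular}
\end{table}

The disturbance set in \cite{source} is instead a box acting on the velocities. With the minimal tube and axis-wise gains, weights, and constraints, problem \eqref{eq:mpc} then splits into three planar problems. The vertical one has $L=0$. Its settling time is of order $1/\delta$ for the poles $0.5$ and $0.7$, by Theorem~\ref{th:slow}. It is $O(\log(1/\delta))$ for the poles $0.8\exp(\pm\mathrm i\pi/6)$, by Theorem~\ref{th:fast}(ii).

\section{Conclusion}\label{sec:end}

This paper studied the time that RSSA-MPC pays for reducing its output bias through small steady-state weights. Without disturbances, the settling time is of order $1/\delta$. With a suitable tube gain and a smooth disturbance set, or a planar system, re-optimizing the nominal initial state reduces it to $O(\log(1/\delta))$ against every disturbance sequence, with no tightening beyond the minimal tube. For ellipsoidal disturbances, the minimal tube, and invertible error dynamics, we characterized these gains and computed the exponent for the others, except when a positive eigenvalue is defective and has several Jordan blocks. That exception remains open, as do targets on the constraint boundary and a characterization for polytopic disturbance sets in higher dimensions.

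\end{document}
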